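# Online Optimization of Difference-of-Convex Compositions with Expiring Constraints: Tight Dimension-Free Local-Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Pang and Xu (2026) obtain local regret $O(T/w^2)$ for compositions of difference-of-convex functions with smooth mappings, where $w$ is the window length and the feasible region is fixed. We determine how much of this guarantee survives when constraints also arrive online and are subject to the window. We assume a compact convex domain, bounded regularity parameters and a uniform Slater condition. If each constraint is enforced for $w$ rounds, the dimension-free minimax local regret is $\Theta(T/(\log w)^{2/3})$. The lower bound holds for randomized learners with unlimited computation. It uses one fixed quadratic loss and convex piecewise-affine constraints in dimension $w^{1+o(1)}$. A deterministic algorithm matches it on the whole class with $O((\log w)^{2/3}\log\log w)$ convex subproblems per round. For convex losses and constraints, the rate is $T/(\log w)^2$ up to a factor $(\log\log w)^4$. If the constraints are averaged over the window instead, the rate is $\Theta(T/w)$.

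**Keywords:** online optimization, non-convex and non-smooth optimization, local regret, lower bounds

## 1. Introduction

We study the limits of local-regret guarantees for compositions of difference-of-convex functions with smooth mappings (CDCS). These functions have the form

$$x\mapsto f(\theta(x))-g(\theta(x)),$$

with $f,g$ convex and $\theta$ smooth. Ji, Pang and Xu (2026), hereafter JPX, allow both the losses and the constraint to have this form. They measure stationarity by a proximal residual of the average of the last $w$ losses. Their algorithm keeps the sum of squared residuals at $O(T/w^2)$, which is optimal by Hazan et al. (2017).

This guarantee treats losses and constraints differently. Losses arrive online and leave after $w$ rounds, whereas the constraint never changes. It is natural to apply the window to the constraints as well. One may enforce all of the last $w$ constraints, as when a model must fit its most recent observations. One may also enforce only their average, as with a rolling budget.

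In the enforced model, a single arrival can cut off the current solution, and a single expiry can open a distant part of the domain. It is therefore unclear whether a long window helps at all. We show that it does, very slowly, and we determine the rate.

### 1.1 Contributions

All our results assume bounded parameters and a uniform Slater condition (Assumptions 1 and 2). The rates below are worst-case over the dimension.

| Constraints | Minimax local regret | Reference |
|---|---|---|
| Fixed | $\Theta(T/w^2)$ | JPX; Hazan et al. (2017) |
| Averaged over the window | $\Theta(T/w)$ | Proposition 3 |
| Enforced, convex losses and constraints | $T/(\log w)^2$, up to $(\log\log w)^4$ | Proposition 2 |
| Enforced, CDCS losses and constraints | $\Theta(T/(\log w)^{2/3})$ | Theorems 2 and 3 |

1. We prove that every learner has local regret $\Omega(T/(\log w)^{2/3})$ under enforced constraints (Theorem 3). The hard instance has a known, fixed quadratic loss and polyhedral feasible regions in dimension $w^{1+o(1)}$.
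2. We match this bound for the entire CDCS class using only convex subproblems (Theorem 2). The main tool, Theorem 1, bounds the number of jumps of a strongly convex program whose penalty has one increasing part and one decreasing part. That bound depends on neither the dimension nor the number of constraints.
3. We show that the exponent $2/3$ comes from non-convexity (Proposition 2). We also show that averaging the constraints already costs a factor $w$, even in two dimensions (Proposition 3).

The exponent has a short explanation. Reaching residual $\varepsilon$ takes about $\varepsilon^{-2}$ proximal steps. Expiring constraints can make each step change $\exp(\Theta(1/\varepsilon))$ times while the earlier steps stay put. These counts multiply, so the window must have length $\exp(\Theta(\varepsilon^{-3}))$ before it helps.

### 1.2 Organization

Section 2 gives the model and the algorithm. Section 3.1 proves the jump bound, Section 3.2 the regret guarantee and Section 3.3 the lower bound. Sections 3.4 and 3.5 treat convex problems and averaged constraints. The remaining proofs are in the appendix.

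### 1.3 Related work

**Online learning.** Hazan et al. (2017) introduced local regret, and Hallak et al. (2021) extended it to composite losses. Hallak (2026) replaces the window by a variation budget. These papers, like JPX, keep the feasible region fixed.

Work on changing constraints usually bounds a regret against a comparator together with cumulative violation. Examples are Mannor et al. (2009), Liakopoulos et al. (2019), Kolev et al. (2023) and, for non-convex losses, Zhang et al. (2025). Sarkar and Chakrabartty (2026) study nested feasible sets, in which constraints do not expire. Chan and Sadjad (2006) study the memory needed for geometric optimization over sliding windows. We know of no earlier minimax local-regret bound for either of our models.

**Tools from offline optimization and analysis.** The logarithm in our rates comes from triangular truncation (Kwapień and Pełczyński 1970), which also governs the margin of threshold functions (Forster et al. 2003). We use the dyadic factorization of intervals familiar from Dwork et al. (2010). Our hard loss adapts the chain idea of Carmon et al. (2020) to a tree. Our algorithms borrow localization from Feldman et al. (2020) and recursive regularization from Allen-Zhu (2018). The rate for averaged constraints reflects the classical square-root sensitivity of constrained minimizers (Bonnans and Shapiro 2000).

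## 2. Setting

### 2.1 Preliminaries

**Notation.** Norms are Euclidean, $\mathbb B(u,r)$ is a closed ball, $[a]_+=\max\{a,0\}$, and $J\theta$ is a Jacobian. The window at time $t$ is $W_t=\{t-w+1,\dots,t\}$.

We fix a parameter bound $P\ge100$ and a proximal parameter $\mu>22$. These numerical thresholds only ensure that our hard instances belong to the class. We assume $w\ge16$ and $T\ge2w$. Constants written $C$, or hidden in $\lesssim$, $O$, $\Omega$ and $\Theta$, depend only on $P$ and $\mu$.

We often use the growth inequality

$$F(z)\ge F(z^*)+\tfrac\sigma2\|z-z^*\|^2,$$

valid on a convex set when $F$ is $\sigma$-strongly convex and $z^*$ minimizes it there.

### 2.2 The cost functions and the feasible region

The learner knows a compact convex set $\mathcal K\subset\mathbb R^n$. In round $t$ it predicts $x_t\in\mathcal K$. It then observes a loss and a constraint function,

$$\ell_t=(f_t-g_t)\circ\theta_t,\qquad c_t=(\phi_t-\psi_t)\circ\zeta_t.$$

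**Assumption 1.** The functions $f_t,g_t,\phi_t,\psi_t$ are convex with Lipschitz constants $L_f,L_g,L_\phi,L_\psi$, and $g_t,\psi_t$ are differentiable. On $\mathcal K$, the Jacobians of $\theta_t$ and $\zeta_t$ have norm at most $P$ and Lipschitz constants $\beta_\theta$ and $\beta_\zeta$. The six constants, the diameter of $\mathcal K$, and the values $|\ell_t|,|c_t|$ on $\mathcal K$ are at most $P$. Finally, $\mu>(L_f+L_g)\beta_\theta$.

This is the favorable condition of JPX, together with their condition on $\mu$ and a bounded domain. The smoothed loss and the feasible region are

$$\Phi_t=\frac1w\sum_{s\in W_t}\ell_s,\qquad \mathcal X_t=\{x\in\mathcal K:\ c_s(x)\le0\text{ for all }s\in W_t\}.$$

### 2.3 Local regret

Following JPX, define

$$\widehat\ell_s(z;x)=f_s\big(\theta_s(x)+J\theta_s(x)(z-x)\big)-g_s(\theta_s(x))-\nabla g_s(\theta_s(x))^\top J\theta_s(x)(z-x),$$

and define $\widehat c_s(z;x)$ in the same way from $(\phi_s,\psi_s,\zeta_s)$. The model objective and the cushioned constraints are

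$$\varphi_t(z;x)=\frac1w\sum_{s\in W_t}\widehat\ell_s(z;x)+\frac\mu2\|z-x\|^2,\qquad H_s(z;x)=\widehat c_s(z;x)+\frac{(L_\phi+L_\psi)\beta_\zeta}{2}\|z-x\|^2.$$

Both are convex in $z$. For $s\le0$ we set $\ell_s=\widehat\ell_s=0$ and $c_s=H_s=-1/P$.

**Assumption 2.** For every $t$ and every $x\in\mathcal K$, some $\bar z\in\mathcal K$ satisfies $H_s(\bar z;x)\le-1/P$ for all $s\in W_t$.

This is a window version of the Slater hypothesis in the error bound of JPX. Their regret theorem does not need it. We impose it at infeasible points too, because a new constraint may cut off the prediction. For convex constraints with no cushion, it is the usual Slater condition with a margin, for each window.

The proximal mapping, the residual and the local regret are

$$S_t(x)=\operatorname*{argmin}\{\varphi_t(z;x):z\in\mathcal K,\ H_s(z;x)\le0\ \ \forall s\in W_t\},$$

$$G_t(x)=\mu\,(S_t(x)-x),\qquad \mathsf{Regret}_T=\sum_{t=1}^T\|G_t(x_t)\|^2.$$

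For a fixed constraint whose feasible set lies in $\mathcal K$, this is the residual of JPX at every feasible point. The *minimax local regret* is the smallest worst-case expected regret of a randomized learner. The worst case ranges over oblivious instances, in any dimension, that satisfy both assumptions.

**Lemma 1.** *There are constants $\Lambda$ and $L\ge\mu$, depending only on $P$ and $\mu$, for which the following hold for all $x,z\in\mathcal K$.*

*(i) We have $\varphi_t(z;x)\ge\Phi_t(z)$ and $H_s(z;x)\ge c_s(z)$, with equality at $z=x$. The functions $\Phi_t$, $\varphi_t(\cdot;x)$ and $\Lambda H_s(\cdot;x)$ are $L$-Lipschitz on $\mathcal K$. Moreover, $\Lambda H_s(z;x)\le V:=LP$.*

*(ii) Let $H$ be the maximum or the average of $H_s(\cdot;x)$ over $s\in W_t$. Let $p\ge[H]_+$ be a convex function on $\mathcal K$ that vanishes where $H\le0$. For every $t'$, the minimizer of $\varphi_{t'}(\cdot;x)$ over $\mathcal K\cap\{H\le0\}$ is also the minimizer of $\varphi_{t'}(\cdot;x)+\Lambda p$ over $\mathcal K$.*

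*(iii) The minimizers of $\varphi_t(\cdot;x)$ and $\varphi_{t'}(\cdot;x)$ over the same nonempty compact convex subset of $\mathcal K$ are within distance $4P^2|t-t'|/(\mu w)$.*

The proof is in the appendix. By (i), $S_t(x)\in\mathcal X_t$, so the residual also controls the distance to feasibility.

### 2.4 The algorithm

Divide time into blocks $\{t_0,\dots,t_0+B-1\}$, where $B=\lceil\sqrt w\rceil$ and $t_0\in\{0,B,2B,\dots\}$. Within a block, freeze the loss and separate the old constraints from the new ones:

$$a_t(z;x)=\Lambda\max_{t-w<s\le t_0}[H_s(z;x)]_+,\qquad b_t(z;x)=\Lambda\max_{t_0<s\le t}[H_s(z;x)]_+,$$

$$F_t(z;x)=\varphi_{t_0}(z;x)+a_t(z;x)+b_t(z;x).\tag{1}$$

An empty maximum is zero. For fixed $x$, this sequence has the following structure.

**Definition 1.** A sequence $F_t=R+a_t+b_t$ on a compact convex set $U$ is *admissible* if:

- $R,a_t,b_t$ are convex and $L$-Lipschitz on $U$;
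- $a_t,b_t$ take values in $[0,V]$;
- $a_t$ is pointwise nonincreasing in $t$, and $b_t$ is pointwise nondecreasing in $t$.

The first algorithm maintains an approximate minimizer of an admissible sequence and changes it rarely.

**Algorithm 1 (tracker).** The inputs are a point $u_0$, a compact convex set $U$ with $u_0\in U\subseteq\mathbb B(u_0,r)$, and an accuracy $h\in(0,Lr]$. Set

$$K=\lceil\log_2(6Lr/h)\rceil,\qquad r_j=2^{-j}r,\qquad h_j=2^{-j/2}h/8.$$

On receiving $F_t$, do the following for $j=0,\dots,K-1$.

1. Let $v_j$ minimize $F_t(z)+h_j\|z-u_j\|^2/r_j^2$ over $U\cap\mathbb B(u_j,r_j)$.
2. Reset $u_{j+1}\leftarrow v_j$ if this is the first function received, if $u_j$ has just been reset, or if $\|v_j-u_{j+1}\|>r_{j+1}$.

Output $u_K$. The tracker *moves* when $u_K$ is reset.

The second algorithm maintains a whole descent path from a fixed point $z_0$, with one tracker for each step.

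**Algorithm 2 (lazy descent path).** The inputs are $\varepsilon\in(0,1]$ and $z_0\in\mathcal K$. Set $h=\mu\varepsilon^2/10$ and $I=\lceil2(P+V)/h\rceil$. After each round $t$, including $t=0$, do the following.

1. For $i=0,\dots,I-1$:
   - If $t$ begins a block, or $i\ge1$ and tracker $i-1$ has just moved, restart tracker $i$ with $u_0=z_i$, $r=\varepsilon$, $U=\mathcal K\cap\mathbb B(z_i,\varepsilon)$ and accuracy $h$.
   - Give $F_t(\cdot;z_i)$ to tracker $i$, and call its output $z_{i+1}$.
   - Set $D_{i,t}=F_t(z_i;z_i)-F_t(z_{i+1};z_i)$.
2. Predict $x_{t+1}=z_i$ for an index $i$ that minimizes $D_{i,t}$.

## 3. Analysis

### 3.1 A dimension-free bound on jumps

If constraints only arrive, each jump of a strongly convex program raises its optimal value. Once constraints also expire, this potential is lost. We replace it by an inequality between all pairs of times.

**Theorem 1 (jump bound).** *Let $F_t$ be admissible on a set $U$ contained in a ball of radius $r$. Let $\Gamma$ be continuous and $\sigma$-strongly convex on $U$. Suppose $y_1,\dots,y_N$ minimize $F_t+\Gamma$ over $U$ at $N$ increasing times, and $\|y_{i+1}-y_i\|\ge\delta>0$ for all $i<N$. Then*

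$$N\le400\Big(1+\frac{V+Lr}{\sigma\delta^2}\Big)\exp\Big(\frac{64Lr}{\sigma\delta^2}\Big).$$

*Proof.* Center the ball at the origin, relabel the times as $1,\dots,N$, and absorb $\Gamma$ into $R$. Extend each $b_i$ to an $L$-Lipschitz convex function on $\mathbb R^n$. By the subdifferential sum rule, there is $q_i\in\partial b_i(y_i)$ such that $y_i$ minimizes $R+a_i+\langle q_i,\cdot\rangle$ over $U$. In particular, $\|q_i\|\le L$.

Write $\alpha_i=(R+a_i)(y_i)$ and $\beta_i=b_i(y_i)$. For $i<j$, monotonicity and the growth inequality give

$$\beta_j\ge b_i(y_j)\ge\beta_i+\langle q_i,y_j-y_i\rangle,$$

$$\alpha_i\ge(R+a_j)(y_i)\ge\alpha_j+\langle q_j,y_j-y_i\rangle+\tfrac\sigma2\|y_j-y_i\|^2.$$

Set $p_i=\beta_i-\alpha_i-\langle q_i,y_i\rangle$. Adding the two inequalities gives

$$\tfrac\sigma2\|y_j-y_i\|^2\le p_j-p_i+\langle q_j,y_i\rangle-\langle q_i,y_j\rangle.\tag{2}$$

We have $\beta_i\in[0,V]$, and optimality gives $\alpha_i\in[\min_U R,\min_U R+2V]$. Hence $|p_i-p_j|\le3(V+Lr)$.

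Let $l=\lceil\exp(1+64Lr/(\sigma\delta^2))\rceil$. If $N<4l$ the theorem holds, so assume $N\ge4l$. Divide (2) by $j-i$ and sum over $0<j-i\le2l$. We estimate the three resulting sums.

- **The potential terms.** At lag $k$, the sum of $p_{i+k}-p_i$ telescopes to $k$ differences. These terms therefore total at most $6l(V+Lr)$.

- **The bilinear terms.** They total $\sum_{i,j}A_{ij}\langle y_i,q_j\rangle$, where $A_{ij}=1/(j-i)$ for $0<|j-i|\le2l$ and $A_{ij}=0$ otherwise. The norm of this Toeplitz matrix is at most the supremum of its symbol. A classical estimate (Gronwall 1912) gives, for all $\omega$,
$$\Big|\sum_{k=1}^{2l}\frac{\sin k\omega}{k}\Big|\le\int_0^\pi\frac{\sin s}{s}\,ds<2.$$
Thus $\|A\|\le4$, and these terms total at most $4NLr$.

- **The left side.** Put $\Sigma_k=\sum_{i\le N-k}\|y_{i+k}-y_i\|^2$. Since
$$\delta^2\le2\|y_{i+k+1}-y_i\|^2+2\|y_{i+k}-y_i\|^2,$$
we have $\Sigma_k+\Sigma_{k+1}\ge(N-k-1)\delta^2/2\ge N\delta^2/4$ for $k<2l$. Pairing consecutive lags gives
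$$\frac\sigma2\sum_{k=1}^{2l}\frac{\Sigma_k}{k}\ge\frac{\sigma N\delta^2}{16}\ln l\ge\frac{\sigma N\delta^2}{16}+4NLr.$$

Together these estimates give $N\le96\,l(V+Lr)/(\sigma\delta^2)$. Finally, $l\le4\exp(64Lr/(\sigma\delta^2))$. ∎

Applied on geometrically shrinking balls, Theorem 1 controls the tracker.

**Proposition 1.** *On an admissible sequence of any length, Algorithm 1 always outputs a point with $F_t(u_K)\le\min_UF_t+h$. It moves at most $N$ times, where*

$$\ln N\lesssim\frac{Lr}{h}+\ln^2\Big(2+\frac{V+Lr}{h}\Big).$$

*Proof.* First, $F_t(v_0)\le\min_UF_t+h_0$. After the update, $\|v_j-u_{j+1}\|\le r_{j+1}$. Thus $v_j$ is a competitor at the next level, and $F_t(v_{j+1})\le F_t(v_j)+h_{j+1}$. It follows that

$$F_t(u_K)\le\min_UF_t+\sum_{j<K}h_j+3Lr_K\le\min_UF_t+h.$$

Between resets of $u_j$, the successive values of $u_{j+1}$ satisfy Theorem 1 with radius $r_j$, $\sigma=2h_j/r_j^2$ and $\delta=r_j/2$. There are therefore at most

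$$N_j=400\big(1+2(V+Lr)/h_j\big)\exp(128Lr_j/h_j)$$

of them. The tracker moves at most $\prod_{j<K}N_j$ times. The claim follows from $\sum_jr_j/h_j\le28r/h$ and the definition of $K$. ∎

### 3.2 Local-regret guarantee

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 with a suitable $\varepsilon=\Theta((\log w)^{-1/3})$ satisfies*

$$\mathsf{Regret}_T\lesssim\frac{T}{(\log w)^{2/3}}$$

*on every sequence, in every dimension. It solves $O((\log w)^{2/3}\log\log w)$ convex subproblems per round.*

*Proof.* Let $\Psi_t(x)=F_t(x;x)$, which lies in $[-P,P+2V]$. Lemma 1(i) gives $\Psi_t(z)\le F_t(z;x)$. Hence $D_{i,t}\le\Psi_t(z_i)-\Psi_t(z_{i+1})$, and telescoping yields

$$\min_iD_{i,t}\le2(P+V)/I\le h.\tag{3}$$

Call round $t$ *quiet* if no tracker moves in the update that follows it and $|D_{i,t}-D_{i,t-1}|\le h$ for all $i$. The first round of a block is never quiet.

**Quiet rounds have small residual.** In a quiet round, $x_t=z_i$ for an index with $D_{i,t}\le2h$, by (3). Proposition 1 then gives

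$$F_t(x_t;x_t)-\min_{\mathcal K\cap\mathbb B(x_t,\varepsilon)}F_t(\cdot;x_t)\le3h.\tag{4}$$

Let $\widehat S$ minimize $F_t(\cdot;x_t)$ over $\mathcal K$, and put $\rho=\|\widehat S-x_t\|$. Moving from $x_t$ to $\widehat S$ decreases this function by at least $\mu\rho^2/2$. If $\rho>\varepsilon$, convexity shows that moving a distance $\varepsilon$ along the segment decreases it by at least $\mu\rho\varepsilon/2>5h$. This contradicts (4), so $\rho\le\varepsilon$. Parts (ii) and (iii) of Lemma 1 now give

$$\|G_t(x_t)\|\le\mu\varepsilon+4P^2B/w.$$

**Few rounds are not quiet.** By Proposition 1, each tracker moves at most $N\le\exp(C/\varepsilon)$ times per restart. Every move forces all later trackers to restart. A block therefore contains at most $N^I$ rounds with a move.

Between these rounds, all the points $z_i$ are fixed. By (1), each $D_{i,t}$ is then a constant plus a signed sum of four monotone sequences with values in $[0,V]$. Its total variation is at most $4V$. Since $I\lesssim\varepsilon^{-2}$, the number of rounds in a block that are not quiet is at most

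$$N^I(1+4IV/h)\le\exp(C_0\varepsilon^{-3}),$$

where $C_0$ depends only on $P$ and $\mu$.

**Choice of $\varepsilon$.** Take $\varepsilon=\min\{1,(4C_0/\ln w)^{1/3}\}$. Every residual is at most $\mu P$, which proves the theorem when $\ln w\le4C_0$. Otherwise, each of the at most $2T/B$ blocks has at most $w^{1/4}$ rounds that are not quiet. Thus

$$\mathsf{Regret}_T\le T(\mu\varepsilon+4P^2B/w)^2+2\mu^2P^2Tw^{-1/4}\lesssim T(\log w)^{-2/3}.$$

Each round uses $IK\lesssim\varepsilon^{-2}\log(2/\varepsilon)$ convex subproblems. ∎

### 3.3 A matching lower bound

**Theorem 3.** *There are a polytope $\mathcal K$ in dimension $w^{1+o(1)}$, a quadratic loss $\ell$, and a distribution over sequences of convex piecewise-affine constraints with the following properties. With $\ell_t=\ell$ for all $t$, every sequence satisfies Assumptions 1 and 2. Every randomized learner, even one that knows $\ell$ and the distribution, has*

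$$\mathbb E[\mathsf{Regret}_T]\ge\frac{T}{4000\,(\log_2w)^{2/3}}.$$

The instance has $\beta_\zeta=0$ and $g_t=\psi_t=0$. For $t\ge w$, its residual is the ordinary projected-gradient residual on $\mathcal X_t$. The bound is thus independent of the cushion.

We will arrange that the feasible region has only one approximately stationary point, and that the newest constraint decides where it lies. The next lemma converts this into a bound on the residual. We say that a point $z$ has *slope at least $\gamma$* if some feasible direction $d\ne0$ satisfies $\ell'(z;d)\le-\gamma\|d\|$.

**Lemma 2.** *Let $Y$ be compact and convex. Suppose every point of $Y$ except $z^*$ has slope at least $\gamma$. Let $x^+$ be the projected-gradient step from $x$ onto $Y$, with step size $1/\mu$, for a loss with $\beta$-Lipschitz gradient. Alternatively, let $x^+$ be the proximal step over $Y$ for a finite convex loss, and put $\beta=0$. Then*

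$$\mu\|x^+-x\|\ge\mu\min\Big\{\frac{\gamma}{\mu+\beta},\ \|x-z^*\|\Big\}.$$

*Proof.* The claim is clear if $x^+=z^*$. Otherwise, optimality of $x^+$ gives $\ell'(x^+;d)\ge-(\mu+\beta)\|x^+-x\|\,\|d\|$ for every feasible direction $d$ at $x^+$. Choose a direction of slope at least $\gamma$. ∎

**The tree.** Let $m=\lceil(\log_2w)^{1/3}\rceil\ge2$ and $k=m^2+1$. The nodes are the binary strings of lengths $0,m,2m,\dots,km$. The children of a node $v$ are its $2^m$ extensions by $m$ bits, and we denote this set by $\operatorname{ch}(v)$. We write $|v|$ for the depth, $\operatorname{dist}$ for the tree distance, and $\preceq$ for the prefix order.

Embed a node $v$ as $X(v)=(x^0,x^1,x^2,x^3)$, where

$$x^0=\frac{|v|}{k},\qquad x^1_u=\frac{\mathbf 1[u\preceq v]}{\sqrt k},\qquad x^2_u=\frac{\mathbf 1[u\prec v]}{\sqrt k},\qquad x^3_s=\frac{\mathbf 1[s\preceq v]}{\sqrt{mk}}.$$

Here $u$ ranges over nodes and $s$ over nonempty binary strings of length at most $km$. The dimension is $O(2^{km})=w^{1+o(1)}$. We have $\|X(v)\|^2\le5$. Adjacent nodes are at Euclidean distance at most $2/\sqrt k$, and distinct leaves are at distance at least $\sqrt{2/k}$.

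Let $\Delta$ be the convex hull of the points $X(v)$, and set $\mathcal K=\Delta\times[-2,2]^2$, with coordinates $(x,y^-,y^+)$. Each $x\in\Delta$ equals $\mathbb E_{v\sim\nu}X(v)$ for a unique distribution $\nu$ on the nodes. Put

$$\pi_u=\nu\{v:u\preceq v\}=\sqrt k\,x_u^1,\qquad \pi_u^+=\nu\{v:u\prec v\}=\sqrt k\,x_u^2.$$

**The loss.** Define

$$\ell(x,y^-,y^+)=21x^0-22\langle x^1,x^2\rangle+2y^-+2y^+.$$

Since $\sum_u\pi_u^+=\mathbb E_\nu|v|$, we can write

$$k\ell=22\,Q(\nu)-\mathbb E_\nu|v|+2k(y^-+y^+),\qquad Q(\nu)=\sum_u(1-\pi_u)\pi_u^+.\tag{5}$$

The loss rewards depth, while $Q$ penalizes distributions that are spread across the tree. Moving mass at unit rate from a node $p$ to its child $u$ increases only $\pi_u$ and $\pi_p^+$. It therefore changes $Q$ at the rate

$$(1-\pi_p)-\pi_u^+.\tag{6}$$

The reverse move changes $Q$ at the opposite rate.

**The constraints.** For a set $E$ of non-root nodes, let $n_E(v)=\#\{u\in E:u\preceq v\}$. Call $E$ *simple* if every set $E\cap\operatorname{ch}(p)$ is an initial segment in lexicographic order, a final segment, or the complement in $\operatorname{ch}(p)$ of one child. Segments may be empty or full.

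For a non-root node $u$ with parent $p$, define the subtree

$$\mathcal N(u)=\{p\}\cup\operatorname{ch}(p)\cup\operatorname{ch}(u).$$

Call $\nu$ *local* if its support lies in some $\mathcal N(u)$.

**Lemma 3.** *For each simple $E$ there is a convex, piecewise-affine, $3$-Lipschitz function $Y_E$ with the following properties on $\Delta$.*

*(a) We have $-2\le Y_E\le1$. If $E\subseteq E'$, then $Y_E\le Y_{E'}$.*

*(b) We have $kY_E\le\mathbb E_\nu n_E$, with equality when $\nu$ is local.*

*(c) Moving mass $\eta$ from $v$ to $v'$ changes $kY_E$ by at most $\eta\operatorname{dist}(v,v')$.*

*Proof.* Fix a non-root node $u$ with parent $p$. For a node $v$, let $\bar v$ be the nearest node of $\mathcal N(u)$, and set

$$h_{E,u}(v)=n_E(\bar v)-\operatorname{dist}(v,\bar v).$$

This function is nondecreasing in $E$, lies in $[-2k,k]$, and changes by at most one along each edge. It is at most $n_E$, with equality on $\mathcal N(u)$.

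Its increment from a parent to a child $u'$ is $\mathbf 1[u'\in E]$ for edges within $\mathcal N(u)$. The increment is $+1$ on the path from the root to $p$, and $-1$ on every other edge. Therefore

$$h_{E,u}(v)=\text{const}-|v|+2\sum_{\text{root}\prec u'\preceq p}\mathbf 1[u'\preceq v]+\mathbf 1[p\prec v]+\mathbf 1[u\prec v]+\sum_{u'\in E\cap(\operatorname{ch}(p)\cup\operatorname{ch}(u))}\mathbf 1[u'\preceq v].$$

Because $E$ is simple, its intersection with a family of siblings is a disjoint union of at most $m$ sets, each specified by a nonempty prefix of the last $m$ bits. The last sum is thus a sum of at most $2m$ indicators $\mathbf 1[s\preceq v]$, with distinct strings $s$.

It follows that $h_{E,u}(v)/k=A_{E,u}(X(v))$ for an affine function $A_{E,u}$. Adding the contributions of the four coordinate blocks gives

$$\|\nabla A_{E,u}\|^2\le1+4+\frac2k+\frac{2m^2}{k}\le9.$$

Set $Y_E=\max_uA_{E,u}$. All the claims follow from the properties of $h_{E,u}$. ∎

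**The schedule.** There are $2^{m^3}\ge w$ nodes of depth $k-1$. Let $\omega_1,\dots,\omega_w$ be the first $w$ in lexicographic order. Choose the *target* $\tau_j$ uniformly from the first two children of $\omega_j$, independently for each $j$.

A node incomparable with $\omega_j$ lies either to its left or to its right in lexicographic order. Define two sets:

- $E_j^+$ consists of the nodes to the right of $\omega_j$.
- $E_j^-$ consists of the nodes to the left of $\omega_j$ and the children of $\omega_j$ other than $\tau_j$.

Both sets are simple. The sets $E_j^+$ decrease with $j$, and the sets $E_j^-$ increase. Together, $E_j^-$ and $E_j^+$ partition the nodes off the path from the root to $\tau_j$. Hence

$$-|v|+2n_{E_j^-}(v)+2n_{E_j^+}(v)=\operatorname{dist}(v,\tau_j)-k.\tag{7}$$

Divide the rounds into epochs of length $2w$, with fresh targets in each epoch. Put $E_0^+=E_1^+$. For $j=1,\dots,w$, the constraints in rounds $j$ and $w+j$ of an epoch are

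$$c_j=Y_{E_{j-1}^+}(x)-y^+,\qquad c_{w+j}=Y_{E_j^-}(x)-y^-.$$

By Lemma 3(a), the feasible region in round $w+j$, for $1\le j<w$, is

$$Z_j=\{(x,y^-,y^+)\in\mathcal K:\ y^-\ge Y_{E_j^-}(x),\ y^+\ge Y_{E_j^+}(x)\}.$$

**Lemma 4.** *Every point of $Z_j$ other than $z_j^*=(X(\tau_j),0,0)$ has slope at least $1/(5\sqrt k)$.*

*Proof.* If either constraint is slack, lowering the corresponding $y^\pm$ gives slope $2$. So assume both are tight. By Lemma 3(b), $\nu$ is then not the point mass at $\tau_j$.

We move mass between nodes while keeping both constraints tight. This stays in $Z_j$ by Lemma 3(a). It initially follows a line segment, since the functions $Y_E$ are piecewise affine. Along such a move, (5) reads $k\ell=22Q+\mathcal E$, where

$$\mathcal E=-\mathbb E_\nu|v|+2kY_{E_j^-}+2kY_{E_j^+}.$$

We find a move over at most two edges, starting in the support of $\nu$, along which $k\ell$ has derivative at most $-1$.

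- **Case 1: $\nu$ is local.** By (7) and Lemma 3(b), $\mathcal E\le\mathbb E_\nu\operatorname{dist}(v,\tau_j)-k$ on all of $\Delta$, with equality at the current point. Moving mass one edge toward $\tau_j$ thus changes $\mathcal E$ at rate at most $-1$. It suffices to find such a move along which $Q$ has nonpositive derivative.

  If the support contains a node off the path to $\tau_j$, take a deepest one, $u$, and move mass to its parent. Here $\pi_u^+=0$, so (6) gives a nonpositive rate.

  Otherwise, take the shallowest support node $p$ and move mass to its child on the path. Here $\pi_p=1$, so (6) again gives a nonpositive rate.

- **Case 2: $\nu$ is not local.** By Lemma 3(c), a move over at most two edges changes $\mathcal E$ at rate at most $10$. It suffices to find one that changes $Q$ at rate at most $-1/2$.

  The nodes with $\pi_u>1/2$ form a path from the root to some node $v^*$. Call this path the spine. Suppose some support node has its parent off the spine. Take a deepest such node $u$, with parent $p$. Then $\pi_u^+=0$ and $\pi_p\le1/2$. By (6), moving mass from $u$ to $p$ works.

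  Otherwise, every support node is the root or a child of a spine node. Let $p$ be the deepest node with $\pi_p=1$. It lies on the spine. If $p$ were $v^*$ or the parent of $v^*$, then $\nu$ would be local. So the spine child $u$ of $p$ satisfies $u\prec v^*$, and $\pi_u^+\ge\pi_{v^*}>1/2$.

  Since $\pi_u<1$, there is mass at $p$ or at a child $u'\ne u$ of $p$. In the latter case $\pi_{u'}^+=0$. Move that mass to $u$, passing through $p$ if necessary. By (6), $Q$ changes at rate $-\pi_u^+<-1/2$.

In both cases, $\ell$ has derivative at most $-1/k$. The direction has $x$-component of norm at most $4/\sqrt k$, and each $y$-component is at most $2/k$ in absolute value. Its norm is at most $5/\sqrt k$, which proves the lemma. ∎

*Proof of Theorem 3.* Represent the loss by $\theta=\ell$, $f(s)=s$ and $g=0$. Represent each constraint by $\phi=c_t$, $\psi=0$ and $\zeta=\mathrm{id}$.

On $\mathcal K$ we have $|\ell|\le61$, $\|\nabla\ell\|\le44$, $\|\nabla^2\ell\|=22$ and $|c_t|\le4$. The constraints are $4$-Lipschitz, and $\mathcal K$ has diameter less than $7$. Taking $y^-=y^+=2$ makes every constraint of the schedule at most $-1$. Both assumptions therefore hold.

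Consider round $w+j$ of an epoch, with $1\le j<w$. The prediction is independent of $\tau_j$. The two possible points $z_j^*$ are at distance at least $\sqrt{2/k}$. With probability at least $1/2$, the prediction is thus at distance at least $1/\sqrt{2k}$ from $z_j^*$. On that event, Lemmas 2 and 4 give

$$\|G_t(x_t)\|\ge\frac{\mu}{5(\mu+22)\sqrt k}\ge\frac1{10\sqrt k}.$$

There are at least $(w-1)\lfloor T/(2w)\rfloor\ge T/5$ such rounds. Hence $\mathbb E[\mathsf{Regret}_T]\ge T/(1000k)$. Finally, $k\le4(\log_2w)^{2/3}$ for $w\ge16$. ∎

Theorems 2 and 3 together show that the minimax local regret is $\Theta(T/(\log w)^{2/3})$.

### 3.4 Implications for convex problems

Call an instance *convex* if $\theta_t=\zeta_t=\mathrm{id}$, $g_t=\psi_t=0$ and $\beta_\theta=\beta_\zeta=0$. The constraints in Theorem 3 are already convex. The next result shows that the non-convex loss is essential there.

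**Proposition 2.** *Over convex instances satisfying Assumptions 1 and 2, the minimax local regret is $\Omega(T/(\log w)^2)$ and $O(T(\log\log w)^4/(\log w)^2)$. The lower bound holds in dimension $O(w)$, with a fixed linear loss on a polytope and one half-space per round.*

The proof is in the appendix.

### 3.5 Averaged constraints

Now replace the $w$ constraints defining $S_t(x)$ by the single constraint $\frac1w\sum_{s\in W_t}H_s(z;x)\le0$. Write $\bar S_t$ and $\bar G_t$ for the resulting mapping and residual. The constraint function now changes by only $O(1/w)$ per round, as the loss does. Even so, the rate of JPX is unattainable.

**Proposition 3.** *Under Assumptions 1 and 2, the minimax value of $\mathbb E\sum_{t\le T}\|\bar G_t(x_t)\|^2$ is $\Theta(T/w)$. The rule $x_{t+1}=\bar S_t(x_t)$ attains it. The lower bound holds in $\mathbb R^2$, with a fixed convex loss and a linear constraint whose right-hand side is i.i.d.*

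The proof is in the appendix.

## 4. Concluding remarks

The $O(T/w^2)$ guarantee of JPX depends essentially on the feasible region being fixed. Under a uniform Slater condition, averaging the constraints over the window raises the optimal local regret to $T/w$. Enforcing each of them raises the dimension-free optimum to $T/(\log w)^{2/3}$. Convex subproblems suffice to attain both rates, so a stronger optimization oracle cannot improve them.

Our lower bounds for enforced constraints use a dimension that grows with $w$, and we have not determined the rate in a fixed dimension. The factor $(\log\log w)^4$ in the convex case also remains open.

## Appendix. Omitted proofs

### A.1 Proof of Lemma 1

Parts (i) and (iii) follow the calculations of JPX.

**(i)** The linearization error of $\theta_s$ has norm at most $\beta_\theta\|z-x\|^2/2$. Since $f_s$ is Lipschitz and $g_s$ is convex and Lipschitz,

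$$\ell_s(z)\le\widehat\ell_s(z;x)+\tfrac12(L_f+L_g)\beta_\theta\|z-x\|^2.$$

The same argument applies to $c_s$. This proves both majorizations, and equality at $z=x$ is immediate.

On $\mathcal K$, the functions $\Phi_t$ and $\varphi_t(\cdot;x)$ have Lipschitz constant $L_0=2P^2+\mu P$. The functions $H_s(\cdot;x)$ have Lipschitz constant $L_1=2P^2+2P^3$. Take $\Lambda=L_0P^2$ and $L=\Lambda L_1$. Each $H_s(\cdot;x)$ is negative somewhere on $\mathcal K$, so $\Lambda H_s\le LP$.

**(ii)** Let $z^*$ be the constrained minimizer, and let $z\in\mathcal K$ have $\eta=H(z)>0$. With $\bar z$ from Assumption 2, set

$$z'=(1-\lambda)z+\lambda\bar z,\qquad \lambda=\frac{\eta}{\eta+1/P}.$$

Then $H(z')\le0$ and $\|z'-z\|\le P^2\eta$. Hence

$$\varphi_{t'}(z^*;x)\le\varphi_{t'}(z';x)\le\varphi_{t'}(z;x)+\Lambda\eta\le\varphi_{t'}(z;x)+\Lambda p(z).$$

For feasible $z$, the inequality between the two ends is immediate. Since $p(z^*)=0$, the point $z^*$ minimizes the penalized function. Strong convexity gives uniqueness.

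**(iii)** The difference $\varphi_t(\cdot;x)-\varphi_{t'}(\cdot;x)$ is $(4P^2|t-t'|/w)$-Lipschitz. Add the growth inequalities at the two minimizers, and divide by their distance if it is nonzero. ∎

### A.2 Proof of Proposition 2

**Upper bound.** Use the blocks of Section 2.4. The functions $a_t,b_t$ no longer depend on $x$, and $F_t=\Phi_{t_0}+a_t+b_t$ is admissible on $\mathcal K$.

Fix $\gamma\in(0,1]$ and $u_0\in\mathcal K$. Put $r_j=2^{-j}P$ and $K=\lceil\log_2(P/\gamma)\rceil$. Use the reset rule of Algorithm 1, restarted in each block, but now define

$$v_j=\operatorname*{argmin}_{z\in\mathcal K}\Big\{F_t(z)+\sum_{i\le j}\frac{\gamma}{2r_i}\|z-u_i\|^2\Big\},\qquad 0\le j<K.$$

Predict $x_{t+1}=u_K$.

Adding a quadratic centered at $u_j$ cannot move a minimizer farther from $u_j$. Thus $\|v_j-u_j\|\le\|v_{j-1}-u_j\|\le r_j$ for $j\ge1$, and also $\|v_0-u_0\|\le r_0$. Consequently $\|v_j-v_{j-1}\|\le2r_j$. The point $v=v_{K-1}$ therefore satisfies $\|v-u_j\|\le3r_j$ for all $j<K$.

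By optimality, $v$ minimizes $F_t-\langle e,\cdot\rangle$ over $\mathcal K$, where

$$e=-\sum_{j<K}\frac{\gamma}{r_j}(v-u_j),\qquad \|e\|\le3K\gamma.$$

The mapping $\widehat S(x)=\operatorname{argmin}_{\mathcal K}\{F_t+\frac\mu2\|\cdot-x\|^2\}$ is nonexpansive, and $\widehat S(v+e/\mu)=v$. Since $\|v-u_K\|\le r_K\le\gamma$, we obtain

$$\|\widehat S(u_K)-u_K\|\le3K\gamma/\mu+2\gamma.$$

By Lemma 1, every round without a reset has $\|G_t(x_t)\|\lesssim K\gamma+w^{-1/2}$.

Between resets of $u_j$, apply Theorem 1 on $\mathcal K\cap\mathbb B(u_j,r_j)$ with $\sigma=\gamma/r_j$ and $\delta=r_j/2$. Since $r_j>\gamma$ for $j<K$, the point $u_{j+1}$ is reset at most $\exp(C/\gamma)$ times. A block thus has at most $\exp(CK/\gamma)$ rounds with a reset.

For large $w$, choose $\gamma=C'\ln\ln w/\ln w$ with $C'$ sufficiently large. Then $K\lesssim\ln\ln w$, and the last count is at most $w^{1/4}$. Summing as in Theorem 2 proves the bound. For bounded $w$, use $\|G_t\|\le\mu P$.

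**Lower bound.** Let $m=\lceil\log_2w\rceil+1$. Embed $v\in\{0,1\}^m$ by $X(v)_s=\mathbf 1[s\preceq v]/\sqrt m$, where $s$ ranges over nonempty strings of length at most $m$. Let $\Delta$ be the convex hull of these points, and identify its elements with distributions $\nu$ as before. Take $\mathcal K=\Delta\times[-2,2]^2$ and $\ell=y^-+y^+$.

Let $\omega_1,\dots,\omega_w$ be the first $w$ strings of length $m-1$. Obtain $\tau_j$ by appending an independent fair bit to $\omega_j$. Let $E_j^+$ contain the strings whose first $m-1$ bits exceed $\omega_j$. Let $E_j^-$ contain all remaining strings except $\tau_j$.

Each of these sets is a disjoint union of at most $m$ sets specified by nonempty prefixes. Hence $Y_E(x)=\nu(E)/m$ is the restriction of a linear function with gradient norm at most one. Use the schedule of Section 3.3. Both assumptions hold, and the regions $Z_j$ have the same form.

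At a point of $Z_j$ with a slack constraint, the slope is at least one. At any remaining point other than $z_j^*$, move mass from a support string $v\ne\tau_j$ to $\tau_j$, keeping the constraints tight. The loss decreases at rate $1/m$, and the direction has norm at most two. Every point except $z_j^*$ thus has slope at least $1/(2m)$.

The two possible points $z_j^*$ are at distance $\sqrt{2/m}$. By Lemma 2, the residual is at least $1/(2m)$ with probability at least $1/2$. There are at least $T/5$ such rounds, so the expected regret is at least $T/(40m^2)$. ∎

### A.3 Proof of Proposition 3

**Upper bound.** Let $\Psi_t=\Phi_t+\Lambda[\frac1w\sum_{s\in W_t}c_s]_+$. Parts (i) and (ii) of Lemma 1, together with the growth inequality, give

$$\Psi_t(x_{t+1})\le\Psi_t(x_t)-\frac1{2\mu}\|\bar G_t(x_t)\|^2.$$

On $\mathcal K$ we have $|\Psi_t|\le P(1+\Lambda)$ and $|\Psi_{t+1}-\Psi_t|\le2P(1+\Lambda)/w$. Telescoping bounds the regret by $O(1+T/w)=O(T/w)$.

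**Lower bound.** Put $\alpha=3/\sqrt w\le1$. On $\mathcal K=[-1,1]\times[-2,2]$, take

$$\ell(u,y)=|y-\alpha u|-2y,\qquad c_t(u,y)=y-\xi_t,$$

where the $\xi_t$ are independent uniform signs. This is a convex instance, and $y=-2$ verifies Assumption 2. For $t\ge w$, the averaged constraint is $y\le\bar\xi_t$, with $\bar\xi_t=\frac1w\sum_{s\in W_t}\xi_s$.

By Chebyshev's inequality, the first $w-1$ signs in the window have sum at most $2\sqrt w$ in absolute value with probability at least $3/4$. On this event, $|\bar\xi_t|\le\alpha$ for both values of $\xi_t$. Set $z^*=(\bar\xi_t/\alpha,\bar\xi_t)$.

At a feasible point with $y<\bar\xi_t$, increasing $y$ gives slope at least one. At a point other than $z^*$ with $y=\bar\xi_t$, moving $u$ toward $\bar\xi_t/\alpha$ gives slope $\alpha$. The two possible points $z^*$ are at distance at least $2/(3\sqrt w)$, and $x_t$ is independent of $\xi_t$. Lemma 2 therefore gives

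$$\|\bar G_t(x_t)\|\ge\min\Big\{\alpha,\frac{\mu}{3\sqrt w}\Big\}=\frac3{\sqrt w}$$

with probability at least $3/8$. Summing the squares over $t=w,\dots,T$ proves the claim. ∎

## References

- Allen-Zhu Z (2018). How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*.
- Bonnans JF, Shapiro A (2000). *Perturbation Analysis of Optimization Problems*. Springer.
- Carmon Y, Duchi JC, Hinder O, Sidford A (2020). Lower bounds for finding stationary points I. *Mathematical Programming* 184.
- Chan TM, Sadjad BS (2006). Geometric optimization problems over sliding windows. *International Journal of Computational Geometry and Applications* 16.
- Dwork C, Naor M, Pitassi T, Rothblum GN (2010). Differential privacy under continual observation. *STOC*.
- Feldman V, Koren T, Talwar K (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*.
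- Forster J, Schmitt N, Simon HU, Suttorp T (2003). Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning* 51.
- Gronwall TH (1912). Über die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$. *Mathematische Annalen* 72.
- Hallak N (2026). A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218.
- Hallak N, Mertikopoulos P, Cevher V (2021). Regret minimization in stochastic non-convex learning via a proximal-gradient approach. *ICML*.
- Hazan E, Singh K, Zhang C (2017). Efficient regret minimization in non-convex games. *ICML*.
- Ji J, Pang JS, Xu R (2026). Online optimization of difference-of-convex compositions with smooth mappings. arXiv:2607.19553.
- Kolev P, Martius G, Muehlebach M (2023). Online learning under adversarial nonlinear constraints. arXiv:2306.03655.
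- Kwapień S, Pełczyński A (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34.
- Liakopoulos N, Destounis A, Paschos G, Spyropoulos T, Mertikopoulos P (2019). Cautious regret minimization: Online optimization with long-term budget constraints. *ICML*.
- Mannor S, Tsitsiklis JN, Yu JY (2009). Online learning with sample path constraints. *Journal of Machine Learning Research* 10.
- Sarkar D, Chakrabartty A (2026). Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074.
- Zhang K, Xu L, Yi X, Wen G, Cao M, Johansson KH, Chai T, Yang T (2025). Communication-efficient distributed online nonconvex optimization with time-varying constraints. arXiv:2505.08592.
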